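# A short proof of the consistency of covariance column-wise screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given that covariance column-wise screening recovers the correlated sub-group of an ultrahigh dimensional random vector. This is the main theorem of Yang, Dai and Pan (2023). The theorem is false as printed, so we prove its full conclusion under corrected hypotheses and show by counterexamples that no correction can simply be dropped. The proof allows a bounded number of noise entries in each column to survive thresholding. This removes the need for normal approximation, and the only tail estimate required is the exponential Markov inequality. The failure probability obtained is smaller than every power of the dimension.

*Keywords:* Adaptive thresholding, block-diagonal structure, screening consistency, ultrahigh dimensionality.

## 1. Introduction

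A precision matrix is hard to estimate when the dimension $p$ far exceeds the sample size $n$. The task becomes manageable if the important covariances lie within a small set $\mathcal M$ of variables. Yang et al. (2023) proposed to find this set by covariance column-wise screening (CCS), which retains the variables with large absolute column sums in a thresholded sample covariance matrix. Their main result, Theorem 2 of that paper, asserts that CCS returns $\mathcal M$ with probability at least
$$1-O\big((\log p)^{-1/2}p^{2-\gamma}\big),\tag{1}$$
where $\gamma$ is the multiplier in the thresholds. The standard choice is $\gamma=2$.

Covariance thresholding was developed by Bickel and Levina (2008) and El Karoui (2008). Rothman et al. (2009) treated general thresholding operators, and Cai and Zhou (2012) found the minimax rates. Short proofs of these rates are available when the threshold contains a sufficiently large constant, but they do not reach $\gamma=2$.

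The closest earlier result is Theorem 1 of Cai and Liu (2011), where the bound (1) originates. Their approach places the noise in all $p^2$ entries below the thresholds simultaneously. At $\gamma=2$ each entry fails with probability about $p^{-2}(\log p)^{-1/2}$. The union bound therefore depends on the prefactor of the normal tail, which calls for a moderate deviation theorem for Studentized sums such as that of Shao (1999).

A column sum needs much less. A surviving noise entry has size $O(\sqrt{\log p/n})$, so a bounded number of them in each column does no harm. We bound that number by a variance calculation and Maurey's sampling argument (see Pisier, 1981). The subsequent division into small and large entries is the usual one from the papers above.

This route has three advantages. First, it uses no moderate deviation theorem and no earlier result on covariance estimation. Second, hard thresholding, soft thresholding and SCAD are handled together. Third, (1) improves to $1-O(p^{-A})$ for every $A>0$, and the adaptive thresholds may use any $\gamma>\sqrt2$.

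The printed theorem cannot be proved literally. It needs two substantive corrections: a signal condition in $\ell_1$, which we show to be necessary and sufficient for retaining $\mathcal M$, and a fourth-moment condition for one of the two threshold rules. Two further conditions, which appear implicit in the surrounding text of Yang et al. (2023), must also be stated.

Section 2 describes the procedure and states the results. Section 3 contains the counterexamples, and Section 4 is a brief discussion. The proofs of the theorems are in the Appendix.

## 2. Methodology

We observe $n$ independent copies of $X=(X_1,\dots,X_p)^\top$, which has covariance matrix $\mathbf\Sigma$ and precision matrix $\mathbf\Theta=\mathbf\Sigma^{-1}$. The procedure is translation invariant, so we take $\mathrm EX=0$. Write $\mathrm E_n$ for the sample average, $\bar X_i=\mathrm E_nX_i$, and $\mathbf S$ for the sample covariance matrix with divisor $n-1$. Put
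$$Z_{ij}=X_iX_j-\Sigma_{ij},\qquad \theta_{ij}=\mathrm EZ_{ij}^2,\qquad \lambda=\sqrt{n^{-1}\log p}.$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are the largest absolute column sum and the spectral norm, and $0^0=0$.

Limits are taken as $n,p\to\infty$. The numbers $\gamma>0$ and $A>0$ are fixed, with $A$ arbitrary. The letters $c,C$ denote positive constants that may depend on $A$, $\gamma$ and the constants in the assumptions, but not on $n,p,i,j$.

### 2.1. Covariance Column-Wise Screening

Let $\hat\Sigma_{jj}=S_{jj}$ and $\hat\Sigma_{ij}=T_{\tau_{ij}}(S_{ij})$ for $i\ne j$. The thresholds follow either the *adaptive* or the *alternative* rule,
$$\tau_{ij}^{\rm ada}=\gamma\lambda\,\hat\theta_{ij}^{1/2},\qquad \tau_{ij}^{\rm alt}=\gamma\lambda\,(S_{ii}S_{jj})^{1/2},$$
where $\hat\theta_{ij}=\mathrm E_n\{(X_i-\bar X_i)(X_j-\bar X_j)-S_{ij}\}^2$. Given a cutoff $\zeta$, CCS computes
$$\varrho_j=\sum_{i\ne j}|\hat\Sigma_{ij}|,\qquad \hat{\mathcal M}=\{j:\varrho_j>\zeta\}.$$

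**Condition 1 (Thresholding Operator).** $T_\tau(z)=0$ for $|z|\le\tau$, and $|T_\tau(z)-z|\le\tau$ for all $z$.

Yang et al. (2023) place their condition on $T$ in a supplement that we have not seen. We use only these two properties, which are common to the definitions of generalized thresholding in Rothman et al. (2009) and Cai and Liu (2011).

### 2.2. Asymptotic Properties

The four assumptions are those of Yang et al. (2023).

**Assumption 1 (Tails).** For some positive constants $\eta,r_0,\tau_0$, the variables $Y_i=X_i/\Sigma_{ii}^{1/2}$ satisfy $\mathrm E\exp(\eta Y_i^2)\le r_0$ and $\mathrm{var}(Y_iY_j)\ge\tau_0$ for all $i,j$.

**Assumption 2 (Eigenvalues).** The eigenvalues of $\mathbf\Sigma$ lie in $[\varepsilon_0,\varepsilon_0^{-1}]$ for a constant $\varepsilon_0>0$.

Fix $q\in[0,1)$, write $\delta_j(I)=\sum_{i\in I\setminus\{j\}}|\Sigma_{ij}|^q$, and set
$$\underline\delta_{\mathcal M}=\min_{j\in\mathcal M}\delta_j(\mathcal M),\quad \bar\delta_{\mathcal M}=\max_{j\in\mathcal M}\delta_j(\mathcal M),\quad \bar\delta_{\mathcal M\mathcal M^c}=\max_{j\in\mathcal M}\delta_j(\mathcal M^c),\quad \bar\delta_{\mathcal M^c}=\max_{j\notin\mathcal M}\delta_j(\mathcal M^c).$$

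**Assumption 3 (Sparsity).** $\bar\delta_{\mathcal M}+\bar\delta_{\mathcal M\mathcal M^c}+\bar\delta_{\mathcal M^c}=O(1)$.

**Assumption 4 (Separation).** $\bar\delta_{\mathcal M\mathcal M^c}+\bar\delta_{\mathcal M^c}=o(\underline\delta_{\mathcal M})$.

The printed theorem says that, under these assumptions and $\lambda^{1-q}=o(\underline\delta_{\mathcal M})$, some $\zeta\asymp\underline\delta_{\mathcal M}$ gives each of $\hat{\mathcal M}\subset\mathcal M$ and $\mathcal M\subset\hat{\mathcal M}$ with probability at least (1).

Two quantities let us treat both threshold rules at once.

- For the adaptive rule, put $\kappa=1$ and $\bar\lambda=\lambda+n^{-1}(\log p)^{3/2}$. Thus $\bar\lambda\asymp\lambda$ whenever $\log p=O(n^{1/2})$.
- For the alternative rule, put $\bar\lambda=\lambda$. Let $\kappa>0$ be a constant such that $\theta_{ij}\le(\kappa+o(1))\Sigma_{ii}\Sigma_{jj}$ uniformly over $i\ne j$ with $|\Sigma_{ij}|\le\lambda$. Assumption 1 provides such a constant, and $\kappa=1$ works for Gaussian data.

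**Theorem 1 (Column-Wise Error).** *Let Assumptions 1–2 and Condition 1 hold, with $\lambda\to0$ and $\gamma^2>2\kappa$. With probability $1-O(p^{-A})$,*
$$\sum_i|\hat\Sigma_{ij}-\Sigma_{ij}|\le C\lambda+C\sum_{i\ne j}\min(|\Sigma_{ij}|,\bar\lambda)\qquad\text{for all }j.\tag{2}$$

Theorem 1 requires no sparsity. Since $\min(a,b)\le a^qb^{1-q}$, it gives $\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_1=O_P(\lambda^{1-q})$ when the $\ell_q$ column sums are bounded and $\log p=O(n^{1/2})$. This is the rate in Theorem 1 of Yang et al. (2023).

For the main result, define
$$r_j=\sum_{i\ne j}|\Sigma_{ij}|,\qquad \underline r=\min_{j\in\mathcal M}r_j,\qquad \beta=\max_{j\notin\mathcal M}\sum_{i\in\mathcal M}|\Sigma_{ij}|.$$

**Theorem 2 (Identification of the Sub-Group).** *Let Assumptions 1–4 and Condition 1 hold, with $\lambda^{1-q}=o(\underline\delta_{\mathcal M})$ and $\gamma^2>2\kappa$.*

*(a) If $\beta=o(\underline\delta_{\mathcal M})$, then every $\zeta\asymp\underline\delta_{\mathcal M}$ satisfies*
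$$\Pr(\hat{\mathcal M}\subset\mathcal M)\ge1-O(p^{-A}).$$

*(b) Suppose that $\bar\lambda^{1-q}=o(\underline\delta_{\mathcal M})$. If $\liminf\underline r/\underline\delta_{\mathcal M}>0$, then some $\zeta\asymp\underline\delta_{\mathcal M}$ satisfies*
$$\Pr(\mathcal M\subset\hat{\mathcal M})\ge1-O(p^{-A}).$$
*If $\liminf\underline r/\underline\delta_{\mathcal M}=0$, then $\liminf\Pr(\mathcal M\subset\hat{\mathcal M})=0$ for every $\zeta\asymp\underline\delta_{\mathcal M}$.*

Taking $A=\gamma$ gives (1). The hypotheses differ from the printed ones in four places.

1. The condition on $\underline r$ is a substantive addition. CCS measures columns in $\ell_1$, whereas Assumption 4 separates them in $\ell_q$. By part (b), this condition cannot be weakened.
2. The condition on $\beta$ controls the cross block in the direction that $\bar\delta_{\mathcal M\mathcal M^c}$ omits. It follows from Assumption 4 if $\bar\delta_{\mathcal M\mathcal M^c}$ is read as a maximum over both rows and columns of that block. This reading seems intended, since Yang et al. (2023) say that $\mathbf\Sigma$ lies in the Bickel–Levina class.
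3. The condition $\gamma^2>2\kappa$ is substantive only for the alternative rule with non-Gaussian data. When $\kappa=1$ it costs nothing, because (1) is vacuous for $\gamma<2$.
4. The condition on $\bar\lambda$ is automatic under $\log p=o(n^{1/3})$, which Yang et al. (2023) impose in their Theorem 1.

In particular, if $\mathcal M$ and $\mathbf\Sigma_{\mathcal M\mathcal M}$ do not change with $n$, then $\underline r$ and $\underline\delta_{\mathcal M}$ are positive constants and $\beta\le C\bar\delta_{\mathcal M\mathcal M^c}$. The first two conditions then hold automatically.

We finally record the consequence for the precision matrix. Let $\mathcal B(\mathbf\Sigma)$ retain the block $\mathbf\Sigma_{\mathcal M\mathcal M}$ and the diagonal of $\mathbf\Sigma$, with zeros elsewhere. On the event $\hat{\mathcal M}=\mathcal M$, the block-diagonal estimator $\mathcal B(\hat{\mathbf\Theta})$ has blocks $\hat{\mathbf\Theta}_{\mathcal M\mathcal M}$ and $\mathrm{diag}(\mathbf S_{\mathcal M^c\mathcal M^c})^{-1}$. The first block may be any estimator, and we write $\delta_\Theta=\|\hat{\mathbf\Theta}_{\mathcal M\mathcal M}-\mathbf\Theta_{\mathcal M\mathcal M}\|_2$.

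**Theorem 3 (Error of the Block-Diagonal Estimator).** *Let Assumptions 1–2 hold and $\lambda\to0$. With probability $1-O(p^{-A})$, the estimator built on $\mathcal M$ satisfies*
$$\|\mathcal B(\hat{\mathbf\Theta})-\mathbf\Theta\|_2\le\delta_\Theta+C\|\mathbf\Sigma-\mathcal B(\mathbf\Sigma)\|_1+C\lambda.$$

For $q>0$ we have $\|\mathbf\Sigma-\mathcal B(\mathbf\Sigma)\|_1\le\bar\delta_{\mathcal M\mathcal M^c}^{1/q}+\bar\delta_{\mathcal M^c}^{1/q}+\beta$, and the first term absorbs $\beta$ under the reading in item 2. We thus recover Theorem 3 of Yang et al. (2023) with an extra term $\lambda$. Some such term is needed, because the variances outside $\mathcal M$ are estimated even when all the other terms vanish.

## 3. Counterexamples

The four examples correspond to items 1–4 above. Each satisfies Assumptions 1–4 with $\underline\delta_{\mathcal M}\asymp1$ and $\lambda\to0$, and violates only the condition in question. Unless stated otherwise, $X$ is Gaussian with unit variances, unlisted covariances are zero, $\gamma\ge2$, $\log p\sim n^{1/4}$ and $d=\lceil\log n\rceil$.

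### 3.1. Weak signal

For $q>0$, let $\mathcal M$ have $d+1$ elements with all pairwise covariances equal to $d^{-1/q}$. For $q=0$, take $\mathcal M=\{1,2\}$ and $\Sigma_{12}=1/d$. In both cases $\underline\delta_{\mathcal M}=1$ and $\underline r\to0$. By Theorem 2(b), the printed theorem fails for every $q\in[0,1)$ and for both rules.

### 3.2. A hub outside the sub-group

Let $q>0$, and let $\mathcal M$ consist of $d$ pairs, each with covariance $1/2$. Give one index $j\notin\mathcal M$ covariance $1/(8\sqrt d)$ with every member of $\mathcal M$. A similar star-shaped matrix appears in El Karoui (2008).

The eigenvalues lie in $[1/4,7/4]$, and $\bar\delta_{\mathcal M\mathcal M^c}\to0$. However, (2) gives $\varrho_j=\sqrt d/4+O_P(d\lambda)$, which diverges. Hence $\Pr(\hat{\mathcal M}\subset\mathcal M)\to0$ for bounded $\zeta$.

### 3.3. The alternative rule with large fourth moments

Take a constant $\kappa\ge1$ and any $\gamma<h<\sqrt{2\kappa}$. Let $\mathcal M=\{1,2\}$, $\Sigma_{12}=1/2$ and $X=R\xi$. Here $\xi\sim N(0,\mathbf\Sigma)$, and the independent factor $R$ equals $\sqrt\kappa$ with probability $1/\kappa$ and is zero otherwise. Then $\theta_{ij}=\kappa$ whenever $\Sigma_{ij}=0$.

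Condition on the sampled values of $R$ and $X_3$. The entries $S_{i3}$, $i>3$, are then independent centered normal variables with common variance $(\kappa+o_P(1))/n$. Each exceeds $h\lambda$ with probability $p^{-h^2/(2\kappa)+o_P(1)}$, so at least $p^c$ of them do so with probability tending to one.

Lemma 1(i) in the Appendix gives $\tau_{i3}^{\rm alt}=(\gamma+o_P(1))\lambda$ uniformly. Therefore $\varrho_3\ge(h-\gamma-o_P(1))\lambda p^c$, which diverges. Again $\Pr(\hat{\mathcal M}\subset\mathcal M)\to0$ for bounded $\zeta$.

### 3.4. The adaptive rule in excessive dimension

Let $\log p\sim n^{3/4}$, and let $\mathcal M$ consist of $\lfloor\sqrt p\rfloor$ independent pairs with covariance $1/2$. A pair has the form $(\xi_1,\xi_1/2+\sqrt3\xi_2/2)$ with independent standard normal $\xi_1,\xi_2$. Both coordinates therefore exceed $\frac12\sqrt{\log p}$ with probability at least $p^{-1/4-o(1)}$.

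With probability tending to one, some pair $(i,j)$ does so in the first observation. By Lemma 1(i), that observation alone forces $\hat\theta_{ij}\ge c(\log p)^2/n$, while $S_{ij}$ stays bounded. Thus $\tau_{ij}^{\rm ada}\ge cn^{1/8}$ and $\hat\Sigma_{ij}=0$. By (5) and Lemma 2 in the Appendix, the rest of the column contributes $O(\lambda)$ to $\varrho_j$. Hence $\Pr(\mathcal M\subset\hat{\mathcal M})\to0$ for $\zeta\asymp1$.

## 4. Discussion

The multiplier can be chosen with two different aims. Removing every noise entry requires $\gamma\ge2$ in general (Cai and Liu, 2011, Theorem 3). Controlling every column sum requires only $\gamma>\sqrt2$ with adaptive thresholds. The value $\gamma=2$ is thus critical for the first problem but not for the second, which explains why crude tail bounds suffice for CCS. For the alternative rule, Section 3.3 shows that the boundary $\sqrt{2\kappa}$ cannot be lowered.

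Our argument uses the upper eigenvalue bound in Assumption 2. Cai and Liu (2011) do not impose this bound, so Theorem 1 does not replace their result on their whole parameter class.

## Appendix: Proofs

Throughout, $n$ is large. Assumptions 1–2 and $2|X_iX_j|\le X_i^2+X_j^2$ give
$$\mathrm Ee^{cX_i^2}\le C,\qquad \mathrm Ee^{c|Z_{ij}|}\le C,\qquad c\le\theta_{ij}\le C.\tag{3}$$
For a square-integrable function $W$ of $X$ and $t,x>0$, we use Chernoff's bound in the form
$$\Pr(\mathrm E_nW-\mathrm EW\ge x\lambda)\le p^{-tx+\frac12t^2\mathrm E[W^2\exp(t\lambda W_+)]},\tag{4}$$
where $W_+=\max(W,0)$. To obtain it, apply Markov's inequality to $\exp(nt\lambda\mathrm E_nW)$, and use $e^y\le1+y+\frac12y^2e^{y_+}$, $1+y\le e^y$ and $n\lambda^2=\log p$. Cai and Liu (2011) use a similar inequality.

The first lemma collects routine bounds. The second contains the main idea.

**Lemma 1.** *Let Assumptions 1–2 hold and $\lambda\to0$. With probability $1-O(p^{-A})$, uniformly in $i,j$:*

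*(i) $\bar X_i=O(\lambda)$, $\mathrm E_nZ_{ij}=O(\lambda)$ and $S_{ij}=\Sigma_{ij}+\mathrm E_nZ_{ij}+O(\lambda^2)$;*

*(ii) $\tau_{ij}\ge(\gamma/\sqrt\kappa-o(1))\lambda\theta_{ij}^{1/2}$ whenever $i\ne j$ and $|\Sigma_{ij}|\le\lambda$;*

*(iii) $\tau_{ij}\le C\bar\lambda$.*

*Proof.* Apply (4) to $W=\pm X_i$, $\pm Z_{ij}$ and $-Z_{ij}^2$, with $t=1$ and $x$ a large constant. The expectation in (4) is bounded by (3), noting that $W_+=0$ in the last case. A union bound gives, with the required probability,
$$|\bar X_i|\le x\lambda,\qquad|\mathrm E_nZ_{ij}|\le x\lambda,\qquad\mathrm E_nZ_{ij}^2\ge\theta_{ij}-x\lambda.$$
Since $S_{ij}=\frac n{n-1}(\Sigma_{ij}+\mathrm E_nZ_{ij}-\bar X_i\bar X_j)$, part (i) follows. So do (ii) and (iii) for the alternative rule.

The expression squared in $\hat\theta_{ij}$ differs from $Z_{ij}$ by $-\bar X_iX_j-\bar X_jX_i+O(\lambda)$. As $\mathrm E_nX_i^2=O(1)$, the triangle inequality gives
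$$\hat\theta_{ij}^{1/2}=(\mathrm E_nZ_{ij}^2)^{1/2}+O(\lambda).$$
This proves (ii) for the adaptive rule.

For (iii), put $u=\sqrt n+\log p$ and $H=\min(|Z_{ij}|,Z_{ij}^2/u)$. For small $c$, (3) gives $\mathrm Ee^{cH}\le1+c\,\mathrm E(He^{cH})\le1+C/u$. Since $n/u\le u$ and $u\ge\log p$, a large constant $K$ satisfies
$$\Pr(n\mathrm E_nH>Ku)\le e^{Cn/u-cKu}\le p^{-A-2}.$$
Outside these $p^2$ events, $Z_{ij}^2\le uH+H^2$ yields $n\mathrm E_nZ_{ij}^2\le(K+K^2)u^2$. Hence $\tau_{ij}^{\rm ada}\le C\lambda u/\sqrt n=C\bar\lambda$. ∎

**Lemma 2.** *Let Assumptions 1–2 hold and $\lambda\to0$. Fix $g>\sqrt2$, put $U_{ij}=Z_{ij}/\theta_{ij}^{1/2}$, and call $(i,j)$ exceptional if $|\mathrm E_nU_{ij}|>g\lambda$. There is a constant $m$ such that, with probability $1-O(p^{-A})$, every column has fewer than $m$ exceptional entries.*

*Proof.* Fix an integer $k$ with $(k-1)g^2/2>k+1+A$. Let $\mathcal W$ be the non-random family of all sums
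$$W=\pm U_{i_1j}\pm\dots\pm U_{i_kj}\quad\text{with}\quad\mathrm EW^2\le k+1,$$
where indices may repeat. It has at most $p(2p)^k$ members. By (3), $\mathrm E[W^2e^{g\lambda W_+}]\le k+1+o(1)$ uniformly over $\mathcal W$. Thus (4), with $t=g$ and $x=kg$, gives
$$\Pr(\mathrm E_nW>kg\lambda\text{ for some }W\in\mathcal W)\le2^kp^{\,k+1-(k-1)g^2/2+o(1)}=O(p^{-A}).$$
It remains to show that $m$ exceptional entries in one column produce such a $W$.

Take any column $j$, any set $I$ of $m$ indices and any signs $s_i$. Put
$$\bar U=\frac1m\sum_{i\in I}s_iU_{ij},\qquad V=\frac1m\sum_{i\in I}s_i\theta_{ij}^{-1/2}X_i,$$
so that $\bar U=X_jV-\mathrm E(X_jV)$. Assumption 2 gives $\mathrm EV^2\le C/m$, and (3) gives $\mathrm E(X_j^4V^2)\le C$. By the Cauchy–Schwarz inequality,
$$\mathrm E\bar U^2\le\mathrm E(X_j^2V^2)\le\{\mathrm E(X_j^4V^2)\,\mathrm EV^2\}^{1/2}\le Cm^{-1/2},$$
with $C$ independent of $m$. Fix $m$ so that the right side is at most $k^{-2}$.

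The average of $\mathrm E(s_{i_1}U_{i_1j}+\dots+s_{i_k}U_{i_kj})^2$ over $(i_1,\dots,i_k)\in I^k$ is
$$k+k(k-1)\mathrm E\bar U^2\le k+1.$$
Hence at least one of these sums belongs to $\mathcal W$. This is a deterministic fact about every choice of $j$, $I$ and signs. Apply it to $m$ exceptional entries of a column, with $s_i$ the sign of $\mathrm E_nU_{ij}$. The resulting $W\in\mathcal W$ has $\mathrm E_nW>kg\lambda$. ∎

**Proof of Theorem 1.** Fix $g\in(\sqrt2,\gamma/\sqrt\kappa)$ and work on the events of Lemmas 1 and 2. We claim that, for $i\ne j$,
$$|\hat\Sigma_{ij}-\Sigma_{ij}|\le C\min(|\Sigma_{ij}|,\bar\lambda)+C\lambda\,\mathbf 1\{(i,j)\text{ is exceptional}\}.\tag{5}$$

Choose a constant $\epsilon\in(0,1)$ with $2\epsilon\le(\gamma/\sqrt\kappa-g)\theta_{ij}^{1/2}$ for all $i,j$. If $|\Sigma_{ij}|\le\epsilon\lambda$ and $(i,j)$ is not exceptional, Lemma 1(i) and (ii) give
$$|S_{ij}|\le\epsilon\lambda+g\lambda\theta_{ij}^{1/2}+O(\lambda^2)\le\tau_{ij}.$$
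Then $\hat\Sigma_{ij}=0$, and (5) holds.

For the other entries, Condition 1 and Lemma 1(i) and (iii) give
$$|\hat\Sigma_{ij}-\Sigma_{ij}|\le\min(|S_{ij}|,\tau_{ij})+|S_{ij}-\Sigma_{ij}|\le C\min(|\Sigma_{ij}|,\bar\lambda)+C\lambda.$$
This is (5) if the entry is exceptional. Otherwise $|\Sigma_{ij}|>\epsilon\lambda$, so $\lambda\le\epsilon^{-1}\min(|\Sigma_{ij}|,\bar\lambda)$ and (5) again follows.

Now sum (5) over $i\ne j$. The exceptional terms contribute at most $Cm\lambda$, and the diagonal entry has error $O(\lambda)$. This proves (2). ∎

**Proof of Theorem 2.** Since $\underline\delta_{\mathcal M}=O(1)$, the hypotheses give $\lambda\to0$ and $\lambda=o(\underline\delta_{\mathcal M})$. Work on the event (2), whose left side bounds $|\varrho_j-r_j|$.

(a) The entries of $\mathbf\Sigma$ are bounded, so $|\Sigma_{ij}|\le C|\Sigma_{ij}|^q$. Uniformly over $j\notin\mathcal M$,
$$\varrho_j\le C(\lambda+r_j)\le C(\lambda+\beta+\bar\delta_{\mathcal M^c})=o(\underline\delta_{\mathcal M}).$$
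No such $j$ is selected when $\zeta\asymp\underline\delta_{\mathcal M}$.

(b) Uniformly over $j\in\mathcal M$,
$$|\varrho_j-r_j|\le C\lambda+C\bar\lambda^{1-q}(\bar\delta_{\mathcal M}+\bar\delta_{\mathcal M\mathcal M^c})=o(\underline\delta_{\mathcal M}).$$
Thus $\min_{j\in\mathcal M}\varrho_j=\underline r+o(\underline\delta_{\mathcal M})$. If eventually $\underline r\ge c\,\underline\delta_{\mathcal M}$, the cutoff $\zeta=c\,\underline\delta_{\mathcal M}/2$ retains all of $\mathcal M$. Otherwise $\underline r=o(\underline\delta_{\mathcal M})$ along a subsequence. Along it, $\Pr(\mathcal M\subset\hat{\mathcal M})=O(p^{-A})$ for every $\zeta\asymp\underline\delta_{\mathcal M}$. ∎

**Proof of Theorem 3.** Put $\mathbf D=\mathcal B(\mathbf\Sigma)$. Its blocks are principal submatrices of $\mathbf\Sigma$, so $\|\mathbf D^{-1}\|_2\le\varepsilon_0^{-1}$. Since $\mathbf\Sigma-\mathbf D$ is symmetric, the matrix
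$$\mathbf\Delta=\mathbf D^{-1}-\mathbf\Theta=\mathbf D^{-1}(\mathbf\Sigma-\mathbf D)\mathbf\Theta$$
satisfies $\|\mathbf\Delta\|_2\le\varepsilon_0^{-2}\|\mathbf\Sigma-\mathbf D\|_1$. The first block of $\mathcal B(\hat{\mathbf\Theta})-\mathbf D^{-1}$ has norm at most $\delta_\Theta+\|\mathbf\Delta\|_2$. The second is diagonal, with entries $S_{jj}^{-1}-\Sigma_{jj}^{-1}=O(\lambda)$ by Lemma 1(i). The triangle inequality completes the proof. ∎
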